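\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\ATLA}{\mathrm{ATL}_\sqsubseteq}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\atlD}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\atlB}[1]{[\![#1]\!]}
\newcommand{\until}[2]{({#1}\,\mathsf{U}\,{#2})}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nxt}{\mathrm{succ}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\asplit}[2]{\langle{#1}\sqsubseteq{#2}\rangle}
\newcommand{\bsplit}[2]{[{#1}\sqsubseteq{#2}]}
\newcommand{\Ag}{\Sigma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Model-checking Flat Refinement in $\ATL$\\ by Bounding the Sub-agents' Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
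\maketitle

\begin{abstract}
We give a short proof of Guelev's theorem that, on finite concurrent game
models, model-checking is decidable for the flat fragment of
Alternating-time Temporal Logic ($\ATL$) with the operator
$\asplit{i}{\Gamma}$, which splits agent $i$ into sub-agents $\Gamma$.
A voting game shows that, if $i$ has $n$ actions and its sub-agents are not
split again, then $n2^n$ actions per sub-agent suffice. One can therefore
try all the splittings of this size and use ordinary $\ATL$ model-checking.
The same argument handles any nesting and alternation of the operator,
provided that only agents of the given model are split.
\end{abstract}

\section*{Introduction}

The logic $\ATLA$ of Guelev \cite{Gue14} adds to $\ATL$ \cite{AHK02} a
quantifier over the ways of sharing one agent's choice of action among
several new agents. For instance,
\[
\asplit{\mathit{bank}}{j,k}\bigl(
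\atlD{j,k}\Diamond\mathit{open}\wedge
\atlD{j}\Box\neg\mathit{open}\wedge
\atlD{k}\Box\neg\mathit{open}\bigr)
\]
says that a bank can be run by two officers who are able to open the vault
together, while either of them can keep it shut. The new agents may be given
any sets of actions, even infinite ones. Thus the quantifier has an infinite
range even on a finite model, and this is the obstacle to model-checking.

The main theorem of \cite{Gue14} is that model-checking on finite models is
nevertheless decidable for \emph{flat} formulas, where refinement operators
come in uninterrupted chains with a plain $\ATL$ formula at the end. The
proof there unfolds the until operators, enumerates candidate truth sets for
all subformulas, and translates each candidate into Coalition Logic, with
actions as atomic propositions. Chains call for a further decomposition over
tuples of models. Finally, the infinite search is left to a decision
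procedure for satisfiability in Coalition Logic \cite{Pau02}.

We replace all of these steps by a bound on the range of the quantifier.
An $\ATL$ formula can only detect which sets of $i$'s actions each coalition
of sub-agents can force. These powers are reproduced exactly by a small game
in which every sub-agent names a set of $i$'s actions and a number. The game
is a variant of classical constructions from social choice theory
\cite{Mou83,Pel98,BEGM10}, and we verify it in full. The only result which we
use without proof is the standard model-checking algorithm for plain $\ATL$.

We obtain the theorem for all flat formulas, including chains which split a
sub-agent again. On the way we also obtain it for formulas with unrestricted
nesting in which no sub-agent is split. We make no claim about the whole of
$\ATLA$.

\paragraph{Structure of the paper}
Sections~\ref{sec:prelim} and~\ref{sec:ref} recall $\ATL$ and the refinement
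operator. Section~\ref{sec:mc} contains the proof. Section~\ref{sec:concl}
discusses the origin of its ingredients and the limit of the method.

\section{Preliminaries}\label{sec:prelim}

Given sets $B_j$ indexed by agents and a set of agents $C$, we put
$B_C=\prod_{j\in C}B_j$. Vectors $b$ and $c$ with disjoint index sets combine
into a vector $b\cdot c$.

\begin{definition}[concurrent game models]
Fix a set $AP$ of atomic propositions. A \emph{concurrent game model} (CGM)
with a finite set of agents $\Ag$ is a tuple
$M=\langle W,\langle\Act_i:i\in\Ag\rangle,o,V\rangle$. Its components are
non-empty sets of states $W$ and of actions $\Act_i$, a transition function
$o:W\times\Act_\Ag\to W$, and a valuation $V\subseteq W\times AP$. We call
$M$ \emph{finite} if $W$, $AP$ and all the $\Act_i$ are finite.
\end{definition}

For $\Delta\subseteq\Ag$ and $a\in\Act_\Delta$, let
$\nxt_M(w,a)=\{o(w,a\cdot c):c\in\Act_{\Ag\setminus\Delta}\}$.
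A \emph{strategy} for $\Delta$ is a function $s:W^+\to\Act_\Delta$, that is,
a vector of strategies for its members. The set $\out_M(w,s)$ consists of the
sequences $w^0w^1\ldots$ such that $w^0=w$ and
$w^{k+1}\in\nxt_M(w^k,s(w^0\ldots w^k))$ for all $k$. We say that $\Delta$
\emph{secures} $R\subseteq W^\omega$ from $w$ if $\out_M(w,s)\subseteq R$ for
some strategy $s$ for $\Delta$.

\begin{definition}[$\ATL$]\label{def:atl}
The formulas for $\Ag$ are generated by
\[
\varphi,\psi::=\bot\mid p\mid(\varphi\Rightarrow\psi)\mid
\atlD{\Delta}\circ\varphi\mid\atlD{\Delta}\until\varphi\psi\mid
\atlB{\Delta}\until\varphi\psi\qquad(p\in AP,\ \Delta\subseteq\Ag).
\]
Atoms are evaluated by $V$, and $\bot$ and $\Rightarrow$ are classical.
Write $\sem{\varphi}_M$ for $\{w:M,w\models\varphi\}$. Let $N$ be the set of
sequences $w^0w^1\ldots$ with $w^1\in\sem{\varphi}_M$. Let $U$ be the set of
those with $w^k\in\sem{\psi}_M$ and $w^0,\ldots,w^{k-1}\in\sem{\varphi}_M$
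for some $k$. Then
\[
\begin{array}{lll}
M,w\models\atlD{\Delta}\circ\varphi&\text{iff}&
  \Delta\text{ secures }N\text{ from }w;\\
M,w\models\atlD{\Delta}\until\varphi\psi&\text{iff}&
  \Delta\text{ secures }U\text{ from }w;\\
M,w\models\atlB{\Delta}\until\varphi\psi&\text{iff}&
  \Delta\text{ does not secure }W^\omega\setminus U\text{ from }w.
\end{array}
\]
The other connectives, including $\Diamond$ and $\Box$, are the usual
abbreviations.
\end{definition}

On a finite CGM, the truth sets of these three formulas are computable from
$P=\sem{\varphi}_M$ and $Q=\sem{\psi}_M$, in time polynomial in the size of
the table of $o$ \cite{AHK02,LMO08}. Namely, let $\Pre(Z)$ be the set of the
states $w$ such that $\nxt_M(w,a)\subseteq Z$ for some $a\in\Act_\Delta$.
The first truth set is $\Pre(P)$. The other two are the least fixed points of
$Z\mapsto Q\cup(P\cap\Pre(Z))$ and of
$Z\mapsto Q\cup(P\setminus\Pre(W\setminus Z))$, respectively.

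\section{Splitting an Agent: $\ATLA$}\label{sec:ref}

\begin{definition}[splittings]
Let $\Gamma$ be a finite non-empty set of agents. A
\emph{$\Gamma$-splitting} of a non-empty set $A$ is a surjection
$h:B_\Gamma\to A$, where the sets $B_j$, $j\in\Gamma$, are arbitrary.
Suppose that $A=\Act_i$ in a CGM $M$ and $\Gamma\cap\Ag=\emptyset$. Then
$M^h$ is the CGM obtained from $M$ by replacing $i$ with the agents
$j\in\Gamma$, who have the action sets $B_j$, and replacing $o$ with
\[
o^h(w,a\cdot b)=o(w,a\cdot h(b))\qquad
(a\in\Act_{\Ag\setminus\{i\}},\ b\in B_\Gamma).
\]
\end{definition}

In the terminology of \cite{Gue14}, $h$ is a $\Gamma$-to-$i$ homomorphism
from $M'$ to $M$ exactly when $h$ is a $\Gamma$-splitting of $\Act_i$ and
$M'=M^h$. We do not require different agents to have disjoint sets of
actions, since tagging actions by their owners has no effect on truth.

\begin{definition}[refinement operator \cite{Gue14}]
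$\ATLA$ has one more formation rule than $\ATL$. If $i\in\Ag$, $\Gamma$ is as
above, and $\varphi$ is a formula for $(\Ag\setminus\{i\})\cup\Gamma$, then
$\asplit{i}{\Gamma}\varphi$ is a formula for $\Ag$, and
\[
M,w\models\asplit{i}{\Gamma}\varphi\quad\text{iff}\quad
M^h,w\models\varphi\text{ for some $\Gamma$-splitting $h$ of }\Act_i.
\]
The operator \emph{splits} $i$ and \emph{introduces} the members of $\Gamma$.
Its dual is written $\bsplit{i}{\Gamma}$.
\end{definition}

Introduced names are bound. After renaming, we may assume that in any formula
for $\Ag$ they lie outside $\Ag$ and none is introduced twice. If $h$ and $f$
split the actions of two different agents of $M$ among disjoint sets of new
agents, then they are substituted for different arguments of $o$. Therefore
\begin{equation}\label{eq:commute}
(M^h)^f=(M^f)^h.
\end{equation}

\section{Model-checking Flat and One-level $\ATLA$}\label{sec:mc}

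A formula is \emph{flat} ($\asplit{.}{.}^*$-flat in \cite{Gue14}) if each of
its subformulas which begins with a refinement operator is a chain
\begin{equation}\label{eq:chain}
\asplit{i_1}{\Gamma_1}\ldots\asplit{i_m}{\Gamma_m}\varphi,
\qquad\varphi\text{ an $\ATL$ formula}.
\end{equation}
We call a formula \emph{one-level} if no agent is both introduced and split
in it. For example, if $j\notin\Gamma$ and $\varphi$ is in $\ATL$, then
$\bsplit{i}{\Gamma}\atlD{j}\Box\asplit{j}{\Delta}\varphi$ is one-level but not
flat.

\begin{theorem}\label{thm:main}
Given a finite CGM $M$, a state $w$, and an $\ATLA$ formula $\varphi$ which is
flat or one-level, it is decidable whether $M,w\models\varphi$.
\end{theorem}

The flat case is the theorem of \cite{Gue14}. We first shrink a single
splitting, then decide one-level formulas, and finally observe that flat
formulas can be made one-level.

\paragraph{A single splitting}
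For a map $h:B_\Gamma\to A$, a coalition $C\subseteq\Gamma$ and $b\in B_C$,
put
\[
h[b]=\{h(b\cdot c):c\in B_{\Gamma\setminus C}\}.
\]
We say that $C$ \emph{forces} $X\subseteq A$ under $h$ if $h[b]\subseteq X$
for some $b\in B_C$. Two $\Gamma$-splittings of $A$ are \emph{equivalent} if
every $C\subseteq\Gamma$ forces the same sets under both. Under a splitting,
forced sets are non-empty, and every coalition forces $A$. Moreover, disjoint
coalitions can play their witnessing vectors at the same time, so
\begin{equation}\label{eq:super}
\begin{array}{l}
\text{if pairwise disjoint $C_1,\ldots,C_r\subseteq C$ force
$X_1,\ldots,X_r$, respectively,}\\
\text{then $C$ forces $A\cap X_1\cap\ldots\cap X_r$.}
\end{array}
\end{equation}

\begin{lemma}\label{lem:small}
Let $A$ have $n<\omega$ elements, and let $K=2^A\times\{0,\ldots,n-1\}$.
Every $\Gamma$-splitting $h$ of $A$ is equivalent to a splitting
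$g:K^\Gamma\to A$.
\end{lemma}

\begin{proof}
Read an action $(X_j,t_j)\in K$ of agent $j$ as a vote for the set $X_j$,
together with a number. Given the actions of all $j\in\Gamma$, call
$X\subseteq A$ \emph{adopted} if the coalition $\{j:X_j=X\}$ of its voters
forces $X$ under $h$. In particular, $A$ is always adopted. Let $Y$ be the
intersection of the adopted sets. Different sets have disjoint coalitions of
voters, so $\Gamma$ forces $Y$ under $h$ by (\ref{eq:super}), and hence
$Y\neq\emptyset$. List $Y$ as $y_0,\ldots,y_{|Y|-1}$ according to a fixed
ordering of $A$, and let the value of $g$ be
\[
y_t,\qquad\text{where }t=\Bigl(\sum_{j\in\Gamma}t_j\Bigr)\bmod|Y|.
\]

Suppose that $C$ forces $X$ under $h$. If all the members of $C$ vote for
$X$, then $X$ is adopted whatever the others do, and the value of $g$ lies in
$Y\subseteq X$. So $C$ forces $X$ under $g$. The case of $C=\Gamma$ and
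singleton $X$ shows that $g$ is surjective.

Conversely, suppose that $g[b]\subseteq X$ for some $b\in K^C$. If
$C=\Gamma$, then $C$ forces $X$ under $h$, because $X\neq\emptyset$ and $h$ is
surjective. Otherwise let $C$ play $b$ and let everyone outside $C$ vote for
$A$. This determines $Y$. One agent outside $C$ can produce every element of
$Y$ by varying its number, so $Y\subseteq g[b]\subseteq X$. All the voters
for adopted sets other than $A$ belong to $C$. By (\ref{eq:super}), $C$ forces
$Y$, and therefore $X$, under $h$.
\end{proof}

\paragraph{One-level formulas}
Equivalent splittings cannot be told apart as long as the sub-agents are not
split again.

\begin{lemma}\label{lem:inv}
Let $M$ be any CGM, and let $\asplit{i}{\Gamma}\varphi$ be a formula for its
agents such that $\varphi$ splits no member of $\Gamma$. If $h$ and $g$ are
equivalent $\Gamma$-splittings of $\Act_i$, then
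$\sem{\varphi}_{M^h}=\sem{\varphi}_{M^g}$.
\end{lemma}

\begin{proof}
Write an action vector of a coalition $\Delta$ in $M^h$ as $a\cdot b$, where
$a$ is the part of $\Delta\setminus\Gamma$ and $b$ is the part of
$\Delta\cap\Gamma$. Then
\[
\nxt_{M^h}(w,a\cdot b)=\{o(w,a\cdot x\cdot c):x\in h[b],\
c\in\Act_{\Ag\setminus(\Delta\cup\{i\})}\},
\]
and likewise for $g$. The coalition $\Delta\cap\Gamma$ forces $h[b]$ under
$h$, so it has a vector $b'$ with $g[b']\subseteq h[b]$. Replacing each value
$a\cdot b$ of a strategy $s$ by $a\cdot b'$ gives a strategy $s'$ with
$\out_{M^g}(w,s')\subseteq\out_{M^h}(w,s)$ for all $w$. By symmetry, from
every state, every coalition secures the same sets in $M^h$ and in $M^g$.

Now use induction on $\varphi$, for all $M$ at once. The atomic and boolean
cases are immediate. For the three modalities of Definition~\ref{def:atl},
the relevant set $N$ or $U$ is the same in both models by the induction
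hypothesis, and the previous paragraph applies. Finally, let $\varphi$ be
$\asplit{j}{\Delta}\psi$. Since $j\notin\Gamma$, $j$ is an agent of $M$ other
than $i$. For every $\Delta$-splitting $f$ of $\Act_j$, identity
(\ref{eq:commute}) and the induction hypothesis for $M^f$ give
\[
\sem{\psi}_{(M^h)^f}=\sem{\psi}_{(M^f)^h}=\sem{\psi}_{(M^f)^g}
=\sem{\psi}_{(M^g)^f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for one-level formulas]
We compute $\sem{\varphi}_M$, for all finite $M$, by recursion on $\varphi$.
Subformulas of one-level formulas are one-level. The $\ATL$ connectives are
handled as in Section~\ref{sec:prelim}. For the refinement operator,
Lemma~\ref{lem:small} with $A=\Act_i$ and Lemma~\ref{lem:inv} give
\[
\sem{\asplit{i}{\Gamma}\psi}_M=
\bigcup_{g:K^\Gamma\to\Act_i\text{ surjective}}\sem{\psi}_{M^g}.
\]
These finitely many $g$ can be listed, and each $M^g$ is a finite CGM which
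can be computed from $M$ and $g$.
\end{proof}

\paragraph{Arbitrary flat formulas}
A flat formula is already one-level unless one of its chains splits an agent
introduced earlier in that chain. Two such splittings amount to a single one.

\begin{proof}[Proof of Theorem~\ref{thm:main} for flat formulas]
The following equivalences hold on all CGMs:
\begin{align}
\asplit{i}{\Gamma}\asplit{j}{\Delta}\psi&\Leftrightarrow
\asplit{j}{\Delta}\asplit{i}{\Gamma}\psi
&&\text{if }j\notin\Gamma,\label{eq:swap}\\
\asplit{i}{\Gamma}\asplit{j}{\Delta}\psi&\Leftrightarrow
\asplit{i}{(\Gamma\setminus\{j\})\cup\Delta}\psi
&&\text{if }j\in\Gamma.\label{eq:merge}
\end{align}
The first follows from (\ref{eq:commute}). For the second, splittings
$h:B_\Gamma\to\Act_i$ and $f:B_\Delta\to B_j$ compose into a splitting
\[
e(b\cdot c)=h(b\cdot f(c))\qquad(b\in B_{\Gamma\setminus\{j\}},\ c\in B_\Delta)
\]
such that $M^e=(M^h)^f$. Every $((\Gamma\setminus\{j\})\cup\Delta)$-splitting
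$e$ of $\Act_i$ arises in this way: take $B_j=B_\Delta$, let $f$ be the
identity, and let $h$ be $e$ with its $\Delta$-arguments read as one argument.

Suppose that $i_l\in\Gamma_k$ for some $k<l$ in a chain (\ref{eq:chain}).
No other operator introduces $i_l$. So we can move $\asplit{i_l}{\Gamma_l}$
to the left by (\ref{eq:swap}) until it directly follows
$\asplit{i_k}{\Gamma_k}$, and then merge the two by (\ref{eq:merge}). This
shortens the chain. Repeating the step turns the given flat formula into an
equivalent one-level formula.
\end{proof}

The proof also bounds the cost of checking a chain (\ref{eq:chain}) when $o$
is given as a table. After merging, the chain splits distinct agents $i_k$ of
$M$. With $n_k=|\Act_{i_k}|$, it suffices to guess, for each $k$, a table
with $(n_k2^{n_k})^{|\Gamma_k|}$ entries, check that it is surjective, and
run the $\ATL$ algorithm on the resulting model. This takes nondeterministic
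exponential time.

\section{Concluding Remarks}\label{sec:concl}

\paragraph{Related Work}
The logic $\ATLA$ and the flat case of Theorem~\ref{thm:main} are due to
Guelev \cite{Gue14}. There is also a journal version \cite{Gue17}, which we
were unable to consult. Our comparisons refer to \cite{Gue14}, and we claim
no priority for the elementary laws (\ref{eq:swap}) and (\ref{eq:merge}).

The sets which coalitions can force make up the \emph{effectivity function}
of a game form, in the sense of Moulin and Peleg \cite{MP82}. Property
(\ref{eq:super}) combines what are known as its monotonicity and
superadditivity. Game forms with a prescribed effectivity function were
constructed by Moulin \cite{Mou83}, Peleg \cite{Pel98} and Pauly
\cite{Pau02}. The work closest to Lemma~\ref{lem:small} is that of Boros,
Elbassioni, Gurvich and Makino \cite{BEGM10}, whose strategy sets have size
linear in that of the effectivity function. Intersecting the sets claimed by
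disjoint coalitions, and selecting an element by a modular sum, are both
devices from this literature. Lemma~\ref{lem:small} is a compact variant in
which the coalitions are read off the votes. Pauly's construction is what
connects the models of Coalition Logic with games, so an argument of this
kind is implicit in the satisfiability result on which \cite{Gue14} relies.

The transfer of strategies in Lemma~\ref{lem:inv} is the alternating
simulation argument of Alur, Henzinger, Kupferman and Vardi \cite{AHKV98},
applied to the identity relation on states. The correspondence between the
game and effectivity semantics of $\ATL$ was studied by Goranko and Jamroga
\cite{GJ04}. Our contribution is to apply these two ideas directly to the
splitting. A single replacement of $h$ by $g$ then serves all states and all
subformulas at once, which is why no unfolding, translation or satisfiability
test is needed.

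\paragraph{What Remains}
The restriction on $\varphi$ in Lemma~\ref{lem:inv} cannot be dropped. Let
$M$ have one agent $i$, with $W=\Act_i=\{0,1\}$, $o(w,a)=a$, and $p$ true only
at $1$. For $r=2,3$, define a $\{j,k\}$-splitting
$h_r:\mathbb{Z}_r\times\mathbb{Z}_r\to\{0,1\}$ by $h_r(x,y)=1$ iff $x=y$.
These splittings are equivalent, as neither sub-agent alone forces a proper
subset of $\{0,1\}$. Now consider
\[
\asplit{j}{j',j''}\bigl(\atlD{j',k}\circ\neg p\wedge
\neg\atlD{j',k}\circ p\bigr).
\]
This formula fails in $M^{h_2}$, where $k$ reverses the result by changing
its action. It holds in $M^{h_3}$: let $j'$ choose $u\in\mathbb{Z}_3$, let
$j''$ choose $v\in\{1,2\}$, and let the action of $j$ be $u+v$. Within a
chain, (\ref{eq:merge}) avoids this difficulty. We leave open whether
model-checking stays decidable when sub-agents may be split again under
arbitrary connectives.

\end{document}
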